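# Online Feature Selection Below the Truncation Threshold: Nearly Tight Dimension-Free Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In **Online Feature Selection** (OFS), a learner must present a linear classifier with at most $B$ non-zero weights before each example arrives. We study deterministic learners on instances in the Euclidean unit ball that a $k$-sparse unit vector separates with margin $\gamma$, where $k\le B$. Let $\Lambda=k/(B\gamma^2)$. We treat the range $\Lambda\ge4$, in which truncating a classifier to $B$ weights can cost the whole margin. We give an algorithm that makes $O(B\ln(4/\gamma))\,(45\Lambda)^k$ mistakes in every dimension. We prove that, in sufficiently high dimension, every deterministic learner can be forced to make $(\Lambda/(2e\ln^2\Lambda))^k-1$ mistakes. For $B=k$ and $\gamma\le1/300$, a construction from multilevel error-correcting codes removes the $\ln^2\Lambda$ and forces $(300\gamma)^{-2k}-1$ mistakes. For all $\Lambda\ge4$, the logarithm of the optimal mistake bound is $\Theta(k\min\{(\Lambda-4)^2,\ln\Lambda\})$, up to an additive $O(\ln(2k/\gamma))$. We also derive hinge-loss bounds and a dimension-free Helly-type theorem for sparse separation.

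## Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Algorithms, Theory

## Keywords

Feature Selection, Online Learning, Mistake Bounds, Helly-Type Theorems

## 1. INTRODUCTION

A classifier that uses few features is cheap to evaluate and easy to interpret. Hoi, Wang, Zhao and Jin [16] asked for an online learner that has this property at every trial. In their problem of *Online Feature Selection*, instances have Euclidean norm at most one and are revealed in full, but the classifier may never have more than $B$ non-zero weights. Their algorithm follows each gradient step by truncation to the $B$ largest weights, and their mistake bound depends on the dimension $d$.

Truncation has a natural limit. Suppose that a $k$-sparse unit vector separates the data with margin $\gamma$. An average of such vectors has $\ell_1$ norm at most $\sqrt k$, so truncation moves it by at most $\sqrt{k/(4B)}$ [11, Theorem 2.5], and this is attained. The error is smaller than the margin exactly when

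$$\Lambda:=\frac{k}{B\gamma^2}<4 .$$

For $\gamma=0.01$, the learner would need more than 2500 features for each relevant one. The basic task of feature selection, which is to use $k$ features when $k$ suffice, lies far outside this range.

This paper determines how far the guarantee of [16] can be improved when $\Lambda\ge4$. Let $M(k,B,\gamma)$ be the optimal mistake bound of a deterministic learner in the worst dimension, where $k\le B$. It is not evident that this number is finite. We prove the following.

1. For every $\Lambda\ge4$,
$$\Big(\frac{\Lambda}{2e\ln^2\Lambda}\Big)^k-1\le M(k,B,\gamma)\le 3B\ln\frac4\gamma\cdot(45\Lambda)^k .$$
2. For $B=k$ and $\gamma\le1/300$, the bases agree up to a constant:
$$\Big(\frac1{300\gamma}\Big)^{2k}-1\le M(k,k,\gamma)\le 3k\ln\frac4\gamma\cdot\Big(\frac7\gamma\Big)^{2k}.$$
3. For every $\Lambda\ge4$, the quantity $\ln(M+1)$ has order $k\min\{(\Lambda-4)^2,\ln\Lambda\}$, up to an additive $O(\ln(2k/\gamma))$.

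Thus the dimension can be removed from the mistake bound without a single spare feature, but the price is exponential in $k$. The second result rests on a family of at least $(300\gamma)^{-2k}$ targets for which every choice of $k$ features has a counterexample that rules out at most one target.

Section 2 discusses earlier work. Section 3 gives the algorithms and their analysis. Section 4 proves the lower bounds and combines them with the upper bounds, and Section 5 lists what remains open.

## 2. RELATED WORK

Our results connect sparse online learning with learning from equivalence queries and extremal set theory.

The OFS problem of [16] was developed further in [22, 23]. Theorem 1 of [16] has the form $M\le\Omega^{-1}(\|\mathbf w\|_2^2+2\sum_t\ell(y_t\mathbf w^\top\mathbf x_t))$. Its constant $\Omega$ is positive only if $\sqrt{B+1}>2\xi_2d/(\eta\lambda)$, where $\eta$ is the step size, $\lambda$ is the regularization parameter and $\xi_2\ge1/2$ is a constant. For $\eta\lambda\le1$ this excludes every budget $B<d$. Corollary 1 below shows what coefficient can replace $2/\Omega$ against sparse comparators.

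Other guarantees under a hard sparsity constraint often let the learner use more features than the comparator. The required budget depends on the squared $\ell_1$ norm or on a condition number. See [19, 21] for batch optimization and [24] for stochastic streams. Online sparse linear regression [8, 10] also restricts the features that the learner observes, and its regret depends on $d$. We know of no earlier dimension-free mistake bound for deterministic OFS with $\Lambda\ge4$.

Deterministic online learning with restricted hypotheses is equivalent to learning from equivalence queries. Our lower bounds use Angluin's method of approximate fingerprints [3]. The closest general result is due to Hanneke, Livni and Moran [14], who bound the optimal number of mistakes in terms of the Littlestone dimension and a dual Helly number. That number must still be computed for each class, and Corollary 2 estimates its analogue for sparse large-margin separation.

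The classical result of this kind is Bollobás's theorem on hitting sets [6]. Its extremal example, the family of all $r$-subsets of an $(r+k)$-set, has margin $1/\sqrt{rk}$ in our setting. For $B=k$ it gives a lower bound no larger than $(e+e/(k\gamma)^2)^k$. A standard bounded search tree [9] gives an upper bound of roughly $(4k/\gamma^2)^k$ (Section 3.2.1). We remove the powers of $k$ from both bases. Dimension-free Helly theorems are known for convex sets [1] and Hamming balls [2], and the latter work also relates set-pair problems to codes.

Several of our tools are standard. Cutting a sorted vector into blocks comes from compressed sensing [7], and learning halfspaces by cutting planes comes from [20]. Section 3.2.3 uses Weighted Majority [18] with lazily instantiated experts, in the spirit of [4, 5]. Protecting each digit of a symbol by a separate code is the multilevel coding of Imai and Hirakawa [17].

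## 3. ONLINE FEATURE SELECTION WITH A SMALL BUDGET

### 3.1 Problem Setting

Fix integers $1\le k\le B$ and a margin $0<\gamma\le1$, all known to the learner. Throughout, $\Lambda=k/(B\gamma^2)\ge4$.

At trial $t$, a deterministic learner presents $\mathbf w_t\in\mathbb R^d$ with $\|\mathbf w_t\|_0\le B$. It then receives $\mathbf x_t$ with $\|\mathbf x_t\|_2\le1$ and $y_t\in\{-1,+1\}$. Write $\mathbf z_t=y_t\mathbf x_t$. The trial is a *mistake* if $\mathbf w_t^\top\mathbf z_t\le0$. Let

$$U=\{\mathbf u\in\mathbb R^d:\|\mathbf u\|_0\le k,\ \|\mathbf u\|_2\le1\}.$$

A collection of examples is *$(k,\gamma)$-separable* if some $\mathbf u\in U$ has $\mathbf u^\top\mathbf z_t\ge\gamma$ for all of them. We define $M(k,B,\gamma)$ as the supremum over $d$ of the smallest number of mistakes that a learner can guarantee on $(k,\gamma)$-separable sequences.

We write $\mathbf z|_S$ for the restriction of $\mathbf z$ to a set $S$ of features. The vector $\mathbf m^B$ keeps the $B$ entries of $\mathbf m$ that are largest in absolute value and is zero elsewhere.

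### 3.2 Algorithms

#### 3.2.1 A Simple Branching Approach

If a learner confined to a feature set keeps making mistakes, those mistakes certify that the set is inadequate.

PROPOSITION 1. *For every $S$ with $|S|\le B$, there is an online procedure $\mathrm{Test}(S)$ whose classifiers are supported on $S$ and which makes at most*

$$N=\min\{\lceil4/\gamma^2\rceil,\ 3B\ln(4/\gamma)\}$$

*mistakes. It either runs to the end of the sequence, or halts and returns a convex combination $\bar{\mathbf z}$ of the vectors $\mathbf z_t$ on which it erred, with $\|\bar{\mathbf z}|_S\|_2\le\gamma/2$.*

PROOF. If $S$ is empty, halt at the first trial. Otherwise use the better of the following two procedures.

The first is the Perceptron on $S$. After $n$ mistakes, its weight vector is the sum of the corresponding $\mathbf z_t|_S$ and has squared norm at most $n$. Return the average of these $\mathbf z_t$ when $n=\lceil4/\gamma^2\rceil$.

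The second presents the centroid of the body

$$\{\mathbf v\in\mathbb R^S:\|\mathbf v\|_2\le1,\ \mathbf v^\top\mathbf z_t|_S\ge0\text{ for all past mistakes}\}.$$

It halts once the convex hull of these $\mathbf z_t|_S$ is within distance $\gamma/2$ of the origin. Until then, some unit vector $\mathbf v$ has margin $\gamma/2$ on all of them, so the body contains the ball of radius $\gamma/4$ around $\mathbf v/2$.

By Grünbaum's theorem [13], a halfspace whose boundary contains the centroid of a convex body holds at most a $1-1/e$ fraction of its volume. Hence $n$ mistakes without halting imply $(1-1/e)^n\ge(\gamma/4)^B$. The total is at most $2.2B\ln(4/\gamma)+1\le3B\ln(4/\gamma)$. □

Suppose that $\mathrm{Test}(S)$ halts on a $(k,\gamma)$-separable sequence. Then some relevant feature $i\notin S$ has $|\bar z_i|\ge\gamma/(2\sqrt k)$, and at most $4k/\gamma^2$ features pass this threshold. Adding each of them to $S$ in turn gives a search tree with $O((4k/\gamma^2)^k)$ nodes. This bound is free of $d$, but it contains an unnecessary factor $k^k$ and gains nothing from a budget $B>k$.

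#### 3.2.2 A Block Search Approach

We remove both defects by adding features in blocks and guessing several blocks at once. Set

$$L=\lfloor B/k\rfloor,\qquad P=\lfloor4/(L\gamma^2)\rfloor+1 .$$

Given $S$ and $\bar{\mathbf z}$, sort the features outside $S$ by non-increasing $|\bar z_i|$. Cut the list into consecutive *blocks* $I_1,I_2,\dots$ of $L$ features each. The last non-empty block may be shorter, and all later blocks are empty.

PROPOSITION 2. *Let $\|\bar{\mathbf z}\|_2\le1$ and $\|\bar{\mathbf z}|_S\|_2\le\gamma/2$. If $\mathbf u\in U$ has $\mathbf u^\top\bar{\mathbf z}\ge\gamma$, then for some $a\ge1$ the first $aP$ blocks contain at least $a$ features of $\operatorname{supp}\mathbf u$.*

PROOF. Put $Q=LP>4/\gamma^2$. Let $r_1<r_2<\cdots$ be the positions of the features of $\operatorname{supp}\mathbf u\setminus S$ in the sorted list. If the claim fails, then $r_a>aQ$ for each of them. The squared entry of $\bar{\mathbf z}$ at position $r_a$ is therefore at most the average squared entry at positions $(a-1)Q+1,\dots,aQ$.

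These ranges are disjoint, so the restriction of $\bar{\mathbf z}$ to $\operatorname{supp}\mathbf u\setminus S$ has squared norm at most $1/Q$. Thus $\mathbf u^\top\bar{\mathbf z}\le\gamma/2+Q^{-1/2}<\gamma$, a contradiction. □

Guessing $a$ of the first $aP$ blocks takes $\binom{aP}{a}\le(eP)^a$ attempts and finds $a$ relevant features. The cost per feature is a factor $eP$, whatever the value of $a$. Algorithm 1 explores these guesses depth first.

**Algorithm 1** OFS via Block Search

```
Input: k, B, γ
repeat
    Search(∅, 0)
until the sequence ends

procedure Search(S, j)
    Run Test(S) on the incoming examples until it returns z̄
    Form the blocks I_1, I_2, ... from S and z̄
    for a = 1, ..., k − j do
        for each J ⊆ {1, ..., aP} with |J| = a do
            Search(S ∪ (union of I_p over p in J), j + a)
        end for
    end for
```

With the Perceptron as $\mathrm{Test}$, the algorithm stores at most $k+1$ sorted lists and does polynomial work per trial.

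THEOREM 1. *Algorithm 1 always uses at most $B$ features. On any sequence with $\|\mathbf x_t\|_2\le1$, and for any $\mathbf u\in U$, it makes at most*

$$N(45\Lambda)^k\,(1+V(\mathbf u))$$

*mistakes, where $V(\mathbf u)$ is the number of trials with $\mathbf u^\top\mathbf z_t<\gamma$. In particular, $M(k,B,\gamma)\le N(45\Lambda)^k$.*

PROOF. Every call $\mathrm{Search}(S,j)$ has $|S|\le jL\le B$.

Call one execution of $\mathrm{Search}(\emptyset,0)$ a *pass*. An integer $j\ge1$ can be written as an ordered sum of positive integers in $2^{j-1}$ ways, and each way accounts for at most $(eP)^j$ calls with second argument $j$. A pass therefore makes at most

$$1+\sum_{j=1}^k2^{j-1}(eP)^j\le(2eP)^k\le(45\Lambda)^k \tag{1}$$

calls. The last step uses $L\ge B/(2k)$, which gives $P\le8\Lambda+1\le8.25\Lambda$. Each call's own run of $\mathrm{Test}$ makes at most $N$ mistakes.

It remains to show that every completed pass contains a mistake with $\mathbf u^\top\mathbf z_t<\gamma$. Suppose not. Then every $\bar{\mathbf z}$ returned during the pass has $\mathbf u^\top\bar{\mathbf z}\ge\gamma$.

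Say that a call $(S,j)$ is *good* if $|S\cap\operatorname{supp}\mathbf u|\ge j$. The first call is good, so there is a good call with the largest $j$. By Proposition 2, for some $a\ge1$ its first $aP$ blocks contain $a$ further features of $\operatorname{supp}\mathbf u$. Then $a\le k-j$, and some set of $a$ of these blocks covers those features. The corresponding recursive call is good and has second argument $j+a$, a contradiction. □

#### 3.2.3 A Reweighting Approach Near $\Lambda=4$

Theorem 1 is exponential in $k$ even at $\Lambda=4$. Near that point it is better to truncate an average of candidate targets. The next proposition shows that a mild reweighting of the candidates always improves on the worst-case truncation error $\sqrt{k/(4B)}$.

PROPOSITION 3. *Let $k^{-1/2}\le\varepsilon\le10^{-4}$ and $\delta=\varepsilon\exp(-501^2k\varepsilon^2)/(k+1)$. For every finitely supported distribution $\mu$ on $U$, there is a distribution $\nu\le\mu/\delta$ whose mean $\mathbf m$ satisfies*

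$$\|\mathbf m-\mathbf m^B\|_2^2\le(1-\varepsilon)\frac k{4B}.$$

PROOF. Multiply all vectors by $2B/\sqrt k$, so that $\|\mathbf u\|_1\le2B$. Let $D$ be the set of means of distributions $\nu\le\mu/\delta$. This set is convex and contains the conditional mean of $\mu$ on every event of probability at least $\delta$. Suppose, for a contradiction, that $\|\mathbf m-\mathbf m^B\|_2^2>(1-\varepsilon)B$ for all $\mathbf m\in D$.

*Step 1: every point of $D$ is nearly flat.* For $\mathbf m\in D$, let $\tau=\tau(\mathbf m)$ be its $B$-th largest absolute entry. Let $h_1$ be the sum of $|m_i|-\tau$ over the $B$ retained entries, and let $h_2$ be the sum of $|m_i|(\tau-|m_i|)$ over the others. Then

$$\|\mathbf m-\mathbf m^B\|_2^2=\tau(\|\mathbf m\|_1-B\tau-h_1)-h_2 ,$$

so our assumption reads

$$B(1-\tau)^2+\tau(2B-\|\mathbf m\|_1)+\tau h_1+h_2<\varepsilon B .$$

All four terms are non-negative. Let $e_i(\mathbf m)$ be the distance from $m_i$ to $\{-\tau,0,\tau\}$. Since $\sum_ie_i(\mathbf m)\le h_1+2h_2/\tau$, we obtain

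$$|\tau-1|\le0.01,\qquad\|\mathbf m\|_1\ge(2-2\varepsilon)B,\qquad\sum_ie_i(\mathbf m)\le3\varepsilon B. \tag{2}$$

*Step 2: pairing the features.* From now on let $\mathbf m$ be the mean of $\mu$, and flip coordinate signs so that $\mathbf m\ge0$. Put $G=\{i:m_i>\tau(\mathbf m)/2\}$. By (2),

$$(2-5\varepsilon)B\le\sum_{i\in G}m_i\le1.01|G|+3\varepsilon B,$$

and hence $|G|\ge1.9B\ge1.9k$.

Take a uniformly random matching of $G$ with $\lfloor|G|/2\rfloor$ pairs. Let $A\mathbf u$ be the vector of differences $u_i-u_j$, one for each pair. Each $i\in G\cap\operatorname{supp}\mathbf u$ is matched to a feature outside $\operatorname{supp}\mathbf u$ with probability at least $1-k/|G|\ge0.47$. Since $\mathbb E_\mu|u_i|\ge m_i$, we can fix a matching for which

$$\mathbb E_\mu\|A\mathbf u\|_1\ge0.47(2-5\varepsilon)B\ge B/2. \tag{3}$$

The map $A$ is linear, with $\|A\mathbf u\|_0\le k$ and $\|A\mathbf u\|_1\le2B$.

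*Step 3: paired features are nearly equal throughout $D$.* Let $\mathbf m'\in D$ and $\mathbf m''=(2\mathbf m+\mathbf m')/3\in D$. For a pair $\{i,j\}$, let $f$ be the sum of the six values of $e_i$ and $e_j$ at $\mathbf m,\mathbf m',\mathbf m''$. We claim that $|m'_i-m'_j|\le22f$.

If $f\ge0.1$, this follows from $|m'_i-m'_j|\le2.02+f$. Suppose $f<0.1$. Then $m_i$ is within $0.11$ of $1$, and both $m'_i$ and $m''_i$ are within $0.11$ of $\{-1,0,1\}$. If $m'_i$ were near $-1$ or $0$, then $m''_i$ would be within $0.11$ of $1/3$ or $2/3$, which is impossible. So $|m'_i-\tau(\mathbf m')|=e_i(\mathbf m')$, and likewise for $j$. This gives $|m'_i-m'_j|\le f$.

Summing over the pairs and using (2),

$$\|A\mathbf m'\|_1\le22\cdot9\varepsilon B\le200\varepsilon B\qquad\text{for all }\mathbf m'\in D. \tag{4}$$

*Step 4: an event that violates (4).* As $2/k\le\varepsilon$, there is an integer $q$ with $\theta:=2q/k-1\in[500\varepsilon,501\varepsilon]$. The usual entropy estimate for binomial coefficients gives

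$$\beta:=\binom kq2^{-k}\ge\frac{\exp(-k\,\mathrm{KL}(\frac{1+\theta}2\|\frac12))}{k+1}\ge\frac{e^{-k\theta^2}}{k+1},$$

so $\delta\le\varepsilon\beta$.

Append zero coordinates to $A\mathbf u$ if it has fewer than $k$. For each $\mathbf u$, fix $k$ coordinates that contain the support of $A\mathbf u$, and give them the signs of $A\mathbf u$, taking $+1$ at zeros. For a sign vector $\boldsymbol\xi$, let $E_{\boldsymbol\xi}$ be the set of $\mathbf u$ for which exactly $q$ of these $k$ signs agree with $\boldsymbol\xi$.

For uniformly random $\boldsymbol\xi$, each $\mathbf u$ lies in $E_{\boldsymbol\xi}$ with probability $\beta$. Given that it does, each of its signs agrees with probability $q/k$. By (3),

$$\mathbb E_{\boldsymbol\xi}\mathbb E_\mu\big[\mathbf 1_{E_{\boldsymbol\xi}}\,\boldsymbol\xi^\top A\mathbf u\big]=\beta\theta\,\mathbb E_\mu\|A\mathbf u\|_1\ge250\varepsilon\beta B .$$

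If $\mu(E_{\boldsymbol\xi})\ge\delta$, the inner expectation is at most $200\varepsilon B\,\mu(E_{\boldsymbol\xi})$ by (4). Otherwise it is at most $2B\delta$. The left side is thus at most $202\varepsilon\beta B$, a contradiction. □

The resulting learner is deterministic, but we do not claim that it is efficient.

THEOREM 2. *If $\Lambda\ge4$ and $\varepsilon:=\max\{\Lambda-4,\,k^{-1/2}\}\le10^{-4}$, then*

$$M(k,B,\gamma)\le(k/\gamma)^{O(1)}\exp\big(O(k(\Lambda-4)^2)\big).$$

PROOF. Take $\delta$ from Proposition 3 and put $\zeta=\varepsilon\gamma/12$. Let $T$ be the smallest integer above $48k^{7/2}/(\zeta^5\delta^2)$. We give a learner that makes fewer than $T$ mistakes. This suffices because $\varepsilon\ge k^{-1/2}$ and $k\varepsilon^2\le k(\Lambda-4)^2+1$.

The learner has $n=\lceil Tk/\zeta^2\rceil$ *slots*, initially empty, each of which can hold one feature. An *expert* is a $k$-sparse vector in the unit ball of $\mathbb R^n$ whose entries are multiples of $\zeta/\sqrt k$. There are at most $(3n\sqrt k/\zeta)^k$ experts, and each starts with weight one. An expert's *current vector* in $U$ places its entry for each filled slot on the feature in that slot and is zero elsewhere.

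The normalized weights define a distribution $\mu$ on current vectors. The learner takes $\nu$ and $\mathbf m$ from Proposition 3 and presents $\mathbf m^B$. After a mistake on $\mathbf z$, it does two things:

1. It halves the weight of each expert whose current vector $\mathbf v$ has $\mathbf v^\top\mathbf z<\gamma-2\zeta$.
2. It gives a slot to each feature that has none and satisfies $|z_i|\ge\zeta/\sqrt k$.

A mistake fills at most $k/\zeta^2$ slots, so the slots last for $T$ mistakes. Suppose that $T$ mistakes occur.

At each mistake,

$$\mathbf m^\top\mathbf z\le\|\mathbf m-\mathbf m^B\|_2\le\gamma\sqrt{(1-\varepsilon)(1+\varepsilon/4)}\le\gamma-4\zeta .$$

Let $p$ be the $\nu$-probability that $\mathbf v^\top\mathbf z<\gamma-2\zeta$. Since $\mathbf v^\top\mathbf z\ge-1$, we have $\mathbf m^\top\mathbf z\ge\gamma-2\zeta-2p$, so $p\ge\zeta$. The halved experts therefore carry at least a $\zeta\delta$ fraction of the total weight.

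Now round the target $\mathbf u$ towards zero to multiples of $\zeta/\sqrt k$. Consider the expert that has these rounded entries in the slots assigned to their features during the first $T$ mistakes, and zeros elsewhere. Take a mistake at which no feature of $\operatorname{supp}\mathbf u$ receives a slot. The features without slots contribute at most $\|\mathbf u\|_1\zeta/\sqrt k\le\zeta$ to $\mathbf u^\top\mathbf z$, and rounding costs at most $\zeta$. So this expert is not halved at such a mistake, and it is halved at most $k$ times in all.

Comparing its weight with the total weight gives $2^{-k}\le(3n\sqrt k/\zeta)^ke^{-T\zeta\delta/2}$, and hence

$$T\le\frac{2k}{\zeta\delta}\ln\frac{12Tk^{3/2}}{\zeta^3}.$$

Since $\ln x\le\sqrt x$, this implies $T\le48k^{7/2}/(\zeta^5\delta^2)$, a contradiction. □

## 4. LOWER BOUNDS

This section gives two constructions. The first applies to every budget, and the second is sharper for $B=k$. We then compare them with the upper bounds.

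### 4.1 Setup of the Adversary

Call a finite non-empty family $F\subseteq U$ of non-negative vectors, in dimension $d\ge B$, *$K$-hard* if the following holds. For each set $S$ of $B$ features there is a non-negative vector $\mathbf z(S)$ that vanishes on $S$, has norm at most one, and satisfies $\mathbf u^\top\mathbf z(S)\ge\gamma$ for all but at most a $1/K$ fraction of the $\mathbf u\in F$.

PROPOSITION 4. *Suppose that $F$ is $K$-hard. For every deterministic learner and every $T$, there is a sequence of $T$ trials, all of them mistakes, on which some $\mathbf u\in F$ has $V(\mathbf u)\le T/K$ and $\mathbf u^\top\mathbf z_t\ge0$ for all $t$. In particular, $M(k,B,\gamma)\ge K-1$.*

PROOF. At trial $t$, choose $S\supseteq\operatorname{supp}\mathbf w_t$ of size $B$ and present $(\mathbf z(S),+1)$. This is a mistake. The average of $V(\mathbf u)$ over $F$ is at most $T/K$. For $T=\lceil K\rceil-1$, some $\mathbf u$ therefore has $V(\mathbf u)=0$. □

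The convention on ties plays no role here. The examples $(\mathbf z(S),+1)$ and $(-\mathbf z(S),-1)$ look identical on $S$ and impose the same constraint on $\mathbf u$. The proposition therefore holds even if the learner predicts with an arbitrary deterministic function of its $B$ selected features.

### 4.2 Construction I: Uniform Supports for Any Budget

THEOREM 3. *For $k\le B$ and $\Lambda\ge4$, there are $K$-hard families in dimension $O(k/\gamma^2)$ with*

$$K=\exp\Big(2k\big(\tfrac12-\Lambda^{-1/2}\big)^2\Big)\qquad\text{and with}\qquad K=\Big(\frac\Lambda{2e\ln^2\Lambda}\Big)^k .$$

PROOF. Let $F$ consist of the vectors $\mathbf u_X=\mathbf 1_X/\sqrt k$ for all $k$-subsets $X\subseteq[d]$. Let $\mathbf z(S)=\mathbf 1_{[d]\setminus S}/\sqrt{d-B}$. Then

$$\mathbf u_X^\top\mathbf z(S)=\frac{|X\setminus S|}{\sqrt{k(d-B)}} .$$

For the first value of $K$, take $d=2B$. The margin is below $\gamma$ only if $|X\setminus S|<k\Lambda^{-1/2}$. For uniformly random $X$ and $s\ge0$, Hoeffding's inequality for sampling without replacement [15] gives $\Pr[|X\setminus S|\le(\frac12-s)k]\le e^{-2ks^2}$. Take $s=\frac12-\Lambda^{-1/2}$.

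For the second, put $\alpha=1/\ln\Lambda<1$ and $d=B+\lfloor\alpha^2\Lambda B\rfloor$. Since $\alpha^2\Lambda>1$, we have $d>B$, and also $d\ge\alpha^2\Lambda B$. The margin is at least $\gamma$ whenever $|X\setminus S|\ge\alpha k$. Draw the elements of $X$ one at a time, and take a union bound over which draws land in $S$. This gives

$$\Pr[|X\cap S|>(1-\alpha)k]\le2^k(B/d)^{(1-\alpha)k}\le\Big(\frac{2e}{\alpha^2\Lambda}\Big)^k,$$

because $(\alpha^2\Lambda)^{1-\alpha}\ge\alpha^2\Lambda^{1-\alpha}=\alpha^2\Lambda/e$. □

### 4.3 Construction II: Multilevel Codes for $B=k$

Construction I loses the factor $\ln^2\Lambda$ because its counterexample also rules out the targets that $S$ *almost* covers. To keep such a target, the counterexample must be large on the few features that $S$ misses. Since its norm is bounded, the adversary must know roughly where those features lie.

We arrange this by naming each feature with a string of digits and protecting successive digits with successively weaker codes. The fewer features of a target $S$ misses, the more digits of their names can be decoded from $S$. The redundancies of the codes sum to only $O(k)$.

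THEOREM 4. *Let $B=k$ and $\gamma\le1/300$. In dimension at most $k/(128\gamma^2)$, there is a family $F$ with $|F|\ge(300\gamma)^{-2k}$ that is $|F|$-hard. That is, each $\mathbf z(S)$ has margin below $\gamma$ for at most one member of $F$.*

PROOF. Let $r$ be the largest integer with $8^r\le1/(128\gamma^2)$. The features are the pairs $(j,a)$ with $j\in[k]$ and $a\in[8]^r$. Those with first component $j$ form *group* $j$.

A *word* is a tuple $X=(X_1,\dots,X_k)$ with $X_j\in[8]^r$. Its *level* $\ell$, written $X^{(\ell)}\in[8]^k$, lists the $\ell$-th digits of $X_1,\dots,X_k$. We write $\operatorname{dist}$ for Hamming distance.

*The targets.* For $\ell=1,\dots,r$, let $C_\ell\subseteq[8]^k$ be a maximal set whose pairwise distances exceed $k/2^\ell$. As in Gilbert's argument [12], the balls of radius $k/2^\ell$ around its elements cover $[8]^k$. For $0<\rho\le1$, a ball of radius $\rho k$ has at most

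$$\sum_{i\le\rho k}\binom ki7^i\le(7e/\rho)^{\rho k}$$

points. Hence $|C_\ell|\ge8^k(7e\,2^\ell)^{-k/2^\ell}$.

Let $C$ be the set of words with $X^{(\ell)}\in C_\ell$ for every $\ell$. Since $\sum_\ell2^{-\ell}\le1$, $\sum_\ell\ell2^{-\ell}\le2$ and $8^r>1/(1024\gamma^2)$,

$$|C|=\prod_{\ell=1}^r|C_\ell|\ge\Big(\frac{8^r}{28e}\Big)^k\ge(300\gamma)^{-2k}.$$

For $X\in C$, let $\mathbf u_X$ equal $1/\sqrt k$ on the $k$ features $(j,X_j)$ and zero elsewhere. These vectors form $F$.

*The counterexample.* Let $|S|=k$. Form a word $Y$ by choosing $(j,Y_j)\in S$ whenever $S$ meets group $j$, and choosing $Y_j$ arbitrarily otherwise. Decode $Y$ level by level: let $\hat X^{(\ell)}$ be an element of $C_\ell$ nearest to $Y^{(\ell)}$. This defines a word $\hat X\in C$.

Let $h(j,a)\in\{0,\dots,r\}$ be the length of the longest common prefix of $a$ and $\hat X_j$. Define

$$z(S)_{(j,a)}=\begin{cases}0,&(j,a)\in S,\\[2pt] 8\gamma\,2^{h(j,a)}/\sqrt k,&(j,a)\notin S.\end{cases}$$

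Each group has at most $8^{r-h}$ features with $h(j,a)=h$. Therefore

$$\|\mathbf z(S)\|_2^2\le64\gamma^2\sum_{h=0}^r8^{r-h}4^h\le128\gamma^28^r\le1 .$$

*The margin.* Let $X\in C$ with $X\ne\hat X$. Let $s$ be the number of $j$ with $(j,X_j)\notin S$.

At most $s$ groups are disjoint from $S$. Because $S$ has $k$ elements and there are $k$ groups, at most $s$ groups contain two or more elements of $S$. If $(j,X_j)$ is the only element of $S$ in its group, then $Y_j=X_j$. So $X$ and $Y$ differ in at most $2s$ positions.

Let $\ell$ be the first level at which $X$ and $\hat X$ differ. The distance property of $C_\ell$ and the choice of $\hat X^{(\ell)}$ give

$$\frac k{2^\ell}<\operatorname{dist}(X^{(\ell)},\hat X^{(\ell)})\le2\operatorname{dist}(X^{(\ell)},Y^{(\ell)})\le4s .$$

The two words agree on all earlier levels, so $h(j,X_j)\ge\ell-1$ for every $j$. It follows that

$$\mathbf u_X^\top\mathbf z(S)\ge s\cdot\frac{8\gamma\,2^{\ell-1}}k=\gamma\cdot\frac{4s\,2^\ell}k>\gamma .$$

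Thus $\mathbf u_{\hat X}$ is the only member of $F$ whose margin can be below $\gamma$. □

### 4.4 Comparison of Upper and Lower Bounds

Theorems 1, 3 and 4, together with Proposition 4, prove the first two results of the introduction. In particular, $\ln M=(1+o(1))\,k\ln\Lambda$ when $\Lambda\to\infty$ and $\ln(1/\gamma)=O(k)$. Also, $(M(k,k,\gamma)+1)^{1/k}=\Theta(\gamma^{-2})$ when $\gamma\le1/300$ and $k\ge\ln\ln(1/\gamma)$. The third result is as follows.

THEOREM 5. *Let $\psi(\Lambda)=\min\{(\Lambda-4)^2,\ln\Lambda\}$. There are absolute constants $c_1,c_2>0$ such that, for all $k\le B$ and $\Lambda\ge4$,*

$$c_1k\psi(\Lambda)\le\ln\big(M(k,B,\gamma)+1\big)\le c_2\big(k\psi(\Lambda)+\ln(2k/\gamma)\big).$$

PROOF. Above some absolute constant $\Lambda_1$, we have $\Lambda/(2e\ln^2\Lambda)\ge\sqrt\Lambda$, and the second family of Theorem 3 gives the lower bound. For $4\le\Lambda\le\Lambda_1$, the first family gives it, because

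$$\tfrac12-\Lambda^{-1/2}=\frac{\Lambda-4}{2\sqrt\Lambda(\sqrt\Lambda+2)} .$$

For the upper bound, note that $N\le5/\gamma^2$. If $\Lambda>4+10^{-4}$, then $\ln(45\Lambda)=O(\psi(\Lambda))$ and Theorem 1 applies. If $\Lambda\le4+10^{-4}$ and $k<10^8$, then $(45\Lambda)^k$ is bounded by an absolute constant, and Theorem 1 applies again. The remaining case is Theorem 2. □

For example, let $1/\gamma$ be polynomial in $k$ and $\Lambda\ge4$. Then a mistake bound polynomial in $k$ is possible if and only if $\Lambda=4+O(\sqrt{\ln k/k})$.

We next return to bounds of the form given in [16], with the hinge loss $\ell(x)=\max\{0,1-x\}$.

COROLLARY 1. *Let $k\le B$ and $\Lambda=kR^2/B\ge4$. Let $\kappa^*$ be the infimum of all $\kappa$ for which, in every dimension, some deterministic learner with budget $B$ makes at most*

$$A_0+\kappa\sum_{t=1}^T\ell(y_t\mathbf w^\top\mathbf x_t)$$

*mistakes, for all sequences with $\|\mathbf x_t\|_2\le1$ and all $\mathbf w$ with $\|\mathbf w\|_0\le k$ and $\|\mathbf w\|_2\le R$. Here $A_0$ may depend on $d,k,B,R$, but not on $T$. Then*

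$$\Big(\frac\Lambda{2e\ln^2\Lambda}\Big)^k\le\kappa^*\le6B\ln(8R)\,(180\Lambda)^k .$$

*If $B=k$ and $R\ge300$, then also $\kappa^*\ge(R/300)^{2k}$.*

PROOF. For the upper bound, apply Theorem 1 with $\gamma=1/(2R)$ and $\mathbf u=\mathbf w/R$. Each trial counted by $V(\mathbf u)$ has hinge loss above $1/2$.

For the lower bounds, apply Proposition 4 with $\gamma=1/R$ and $\mathbf w=R\mathbf u$. The total hinge loss is at most $V(\mathbf u)\le T/K$. Hence $T\le A_0+\kappa T/K$ for all $T$, which forces $\kappa\ge K$. Theorems 3 and 4 supply $K$. □

Finally, the same arguments give a statement about data sets that involves no learner. Let $H(k,B,\gamma)$ be the least integer $H$ with the following property in every dimension. If every subset of at most $H$ examples of a finite data set is $(k,\gamma)$-separable, then some $\mathbf w$ with $\|\mathbf w\|_0\le B$ has $y\,\mathbf w^\top\mathbf x>0$ on the whole data set.

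COROLLARY 2. *For $k\le B$ and $\Lambda\ge4$,*

$$\Big(\frac\Lambda{2e\ln^2\Lambda}\Big)^k\le H(k,B,\gamma)\le(B+1)(45\Lambda)^k .$$

*For all $k\ge1$ and $\gamma\le1/300$,*

$$\Big(\frac1{300\gamma}\Big)^{2k}\le H(k,k,\gamma)\le\Big(\frac{10}\gamma\Big)^{2k}.$$

PROOF. Given a $K$-hard family, take all the examples $(\mathbf z(S),+1)$. No $B$-sparse vector separates them, while any fewer than $K$ of them are $(k,\gamma)$-separable. Hence $H\ge K$.

Conversely, suppose that a finite data set has no $B$-sparse separator. For each $S$ with $|S|\le B$, the origin then lies in the convex hull of the vectors $y\mathbf x|_S$. By Carathéodory's theorem, some convex combination $\bar{\mathbf z}$ of at most $B+1$ vectors $y\mathbf x$ has $\bar{\mathbf z}|_S=0$.

Run one pass of Algorithm 1 with these combinations in place of the outputs of $\mathrm{Test}$. The pass completes, and by (1) it uses at most $(B+1)(45\Lambda)^k$ examples. By the argument on good calls in Theorem 1, these examples are not $(k,\gamma)$-separable. For $B=k$, use $(k+1)45^k\le100^k$. □

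## 5. CONCLUSIONS

We studied deterministic online feature selection for $k$-sparse targets with Euclidean margin $\gamma$ and budgets $k\le B\le k/(4\gamma^2)$. In this range the optimal mistake bound is independent of the dimension, and its logarithm is determined up to constant factors and an additive logarithmic term. For $B=k$ and small $\gamma$, block search and multilevel codes give upper and lower bounds whose bases are both of order $\gamma^{-2}$.

Three questions remain. For $B>k$, the bases of our bounds differ by a factor of order $\ln^2\Lambda$, and we do not know which is correct. For $B=k$, the mistake bound has a factor $\ln(1/\gamma)$ that the Helly-type bound does not need. Finally, our adversary sees the selected features before it chooses an example, so the mistake lower bounds do not cover randomized learners that hide their selection.
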